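# Almost Fair Learning: The Price of Rare Violations in Classic and Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph, Kearns, Morgenstern and Roth call a bandit algorithm fair if, with high probability, it never favors one arm over another that is at least as good. We determine how far their regret bounds improve when an algorithm with $k$ arms may break this rule $B$ times in $T$ rounds.

In the classic stochastic problem, the cubic dependence on $k$ survives a budget of $\Omega(T)$ wrongly ordered pairs. If unfair rounds are counted instead, the optimal regret is $\tilde\Theta(kT/\sqrt{B+T/k})$ for $1\le B\le T/64$, so the learning time falls from $k^3$ only to $k^2$.

Our main result concerns the contextual problem. For the hardest class of $N$ functions, with $N$ at least polynomially large, the optimal regret with $B$ wrongly ordered pairs is
$$\Theta\left(\min\left\{T,\;T\sqrt{\frac{k^3\ln N}{\min\{B,kT\}}}\right\}\right).$$
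The lower bound holds for i.i.d. contexts, and the matching algorithm needs no KWIK learner. We also show that an arbitrary no-regret algorithm can be converted, with polynomial overhead, into one whose regret and violations are both sublinear.

## 1 Introduction

A lender who learns from repayment data is often unsure which of two applicants is the better risk. Joseph et al. [2016a] asked what it costs for such a learner never to act on a mistaken preference. In their model, each of $k$ populations (arms) sends one applicant per round. The learner may give one applicant a higher chance of selection than another only if the first has strictly higher expected reward.

They found the cost to be high. Without contexts, their algorithm has regret $\tilde O(\sqrt{k^3T})$, against $\Theta(\sqrt{kT})$ for unconstrained learners, and they give a cubic lower bound on the learning time. With contexts, they relate fair learning to KWIK ("knows what it knows") learning, which is exponentially hard even for conjunctions.

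All of these results concern algorithms that, with high probability, commit no violation at all. They leave open whether the cost lies in removing the last few violations, or whether it must also be paid by a learner that is fair most of the time. Joseph et al. [2016b] mention this relaxation and set it aside, since the violations might fall on a small population. We share that concern, and do not offer a violation budget as a guarantee to each individual. We use it to measure where the cost of fairness comes from.

### 1.1 Counting Violations

A *violation* is a pair of applicants in one round such that the first is at least as good as the second but is less likely to be selected. A round is *unfair* if it contains a violation. We write $V$ for the expected number of violations, $U$ for the expected number of unfair rounds, and $R$ for the regret. Since $U\le V$, a budget on $U$ is the weaker requirement.

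Uniform play has $V=0$ and may have linear regret, while standard algorithms have small regret and may be unfair in every round. We seek the optimal trade-off between these extremes.

### 1.2 Our Results

We begin with classic stochastic bandits (Sections 3 and 4). For $1\le B\le T/64$, and up to logarithmic factors and the trivial bound $T$, the optimal regret is
$$\sqrt{k^3T}\quad\text{subject to }V\le B,\qquad\qquad \frac{kT}{\sqrt{B+T/k}}\quad\text{subject to }U\le B.$$
So one violation in every 64 rounds buys nothing beyond logarithms. A learner that may behave arbitrarily in one round out of 64 still needs about $k^2$ rounds to learn.

We then turn to contextual bandits. In Section 5 we give an algorithm that, for every class of $N$ functions, achieves
$$V\le B\qquad\text{and}\qquad R=O\Big(T\sqrt{k^3\ln N/\min\{B,kT\}}\Big).$$
Our main result, Theorem 4 in Section 6, shows that this is optimal up to a constant factor once $N$ exceeds a fixed polynomial in $k$ and $T/B$. If only unfair rounds are counted, and they are a small fraction of all rounds, it is optimal up to $O(\sqrt{\ln k})$. In the range where the bounds are below $T$, this has three consequences.

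- Allowing $\psi\le 1$ violations per applicant multiplies the unconstrained minimax regret $k\sqrt{T\ln N}$ by $\Theta(1/\sqrt\psi)$.
- Allowing a small constant fraction of unfair rounds leaves the dependence on $k$ cubic, unlike in the classic problem.
- The best simultaneous bound on regret and violations is $\Theta(kT^{2/3}\ln^{1/3}N)$.

In Section 7 we give a black-box reduction from almost fair learning to unconstrained learning. It shows that KWIK learnability stops being the relevant condition once a vanishing rate of violations is allowed. For conjunctions on $d$ variables, exponential regret survives every fixed budget, but a budget of $\phi T$ reduces the regret to $O(d/\phi)$.

### 1.3 Other Related Work

Joseph et al. [2016b] improve the fair regret bound for linear functions to order $\sqrt T$. Zhang and Wang [2026] obtain optimal or nearly optimal rates for linear and smooth functions with stochastic contexts, including under corruption. Both works forbid violations and rely on confidence intervals, which general classes do not supply. Other notions of fairness in bandits are studied by Liu et al. [2017], Sarkar et al. [2026] and Xue et al. [2026].

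Violations are counted in work on learning an unknown similarity metric from an auditor [Gillen et al., 2018, Bechavod et al., 2020]. Bechavod [2024] gives a frontier of upper bounds in that model. In our problem the constraint is defined by the rewards themselves, and nobody reports violations to the learner. Sayedi et al. [2010] and Zhang and Chaudhuri [2016] trade mistakes against abstentions in KWIK learning, again with mistakes revealed. Unobserved mistakes are the subject of apple tasting [Helmbold et al., 2000], whose reasoning we use in Section 7.1. We know of no earlier tight trade-off for the definition of Joseph et al.

Several of our tools are borrowed. The Bayesian approach to the lower bounds, and the prior in Section 4, adapt those of Joseph et al. [2016a]. Our contextual algorithm rounds the inverse gap weighting of Abe and Long [1999] and Foster and Rakhlin [2020]. Randomly shifted rounding is familiar from replicable learning [Impagliazzo et al., 2022], and a bonus inside exponential weights appears in Zhang [2022]. Lemma 9 adapts the probing reduction of Langford and Zadrozny [2005].

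## 2 Preliminaries

There are $k\ge2$ arms, a known horizon $T$, and a class $C$ of functions $\mathcal X\to[0,1]$. Arm $j$ has an unknown function $f_j\in C$. In round $t$ the learner sees contexts $x^t_1,\dots,x^t_k$, pulls an arm $i_t$, and receives a reward $r^t\in[0,1]$. The conditional mean of this reward is the *value* of the pulled arm, where the value of arm $j$ is $y^t_j=f_j(x^t_j)$.

The history $h^t$ records the earlier contexts, pulls and rewards. As in Joseph et al. [2016a], $\pi^t$ is the law of $i_t$ given $h^t$ and the current contexts, so private randomness is averaged out.

**Definition 1 (Violations).** Let $v(\pi,y)=|\{(i,j): y_i\ge y_j,\ \pi_i<\pi_j\}|$, and set
$$V=\mathbb E\sum_t v(\pi^t,y^t),\qquad U=\mathbb E\sum_t\mathbb I[v(\pi^t,y^t)>0],\qquad R=\mathbb E\sum_t\Big(\max_j y^t_j-y^t_{i_t}\Big).$$
An algorithm *guarantees* $V\le B$, or $U\le B$, if the inequality holds on every instance.

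An algorithm is $\delta$-fair in the sense of Joseph et al. if it commits no violation with probability at least $1-\delta$. It then guarantees $U\le\delta T$ and $V\le\delta k^2T$.

Our upper bounds hold against adaptive adversaries. Our lower bounds use random instances drawn in advance. Guarantees that hold on each instance also hold on average, so a lower bound on the average regret is a lower bound on the worst case.

We write $\mathrm{Ber}(a)$ for the Bernoulli law, and use $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le 6(a-b)^2$ for $b\in[1/4,3/4]$. We do not optimize constants.

### 2.1 Specializing to Classic Stochastic Bandits

In the classic problem, arm $j$ has i.i.d. rewards with mean $\mu_j$, and $\mu_*=\max_j\mu_j$. We regard each arm's sequence of rewards as drawn in advance.

By Theorems 1 and 2 of Joseph et al. [2016a], for $\delta<1/\sqrt T$ their algorithm FairBandits is $\delta$-fair and has regret $O(\sqrt{k^3T\ln(kT/\delta)})$. Taking $\delta=1/(k^3T)$ gives $V\le1$ and $R=\tilde O(\sqrt{k^3T})$.

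## 3 Almost Fair Classic Stochastic Bandits: An Algorithm

To stop playing bad arms fairly, a learner needs a threshold for which it knows the side on which every arm lies. Only the arms near the threshold are hard to place, but FairBandits must sample all arms equally while it places them. A budget of unfair rounds lets the learner concentrate on those arms.

Let $\lambda=\ln(2kT^2)$. An arm with $n$ pulls has a confidence interval of width $\sqrt{2\lambda/n}$, centered at its empirical mean. For $n=0$ the interval is the whole line.

> **ProbeAndCut$(B)$**
> 1. Set $\rho=20k\lambda/\sqrt B$. If $\rho\ge1$, play uniformly in all rounds.
> 2. While the arm with the highest upper confidence bound has an interval wider than $\rho$, pull it. Let $\bar\mu$ be the highest upper bound when this stops.
> 3. Make up to $\lceil4\ln T\rceil$ attempts. In each, draw $\theta$ uniformly from $[\bar\mu-2\rho,\bar\mu-\rho]$, and pull arms whose intervals contain $\theta$, for at most $\lceil k+64\lambda k^2/\rho^2\rceil$ rounds. Stop with success as soon as no interval contains $\theta$.
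> 4. From then on, play uniformly among the arms whose intervals lay above $\theta$ at the moment of success. If there was no success, or no such arm, play uniformly on $[k]$.

**Theorem 1.** *For $1\le B\le T$, ProbeAndCut guarantees $U\le B$ and has regret $O(kT\ln(kT)/\sqrt B)$.*

*Proof.* Assume $\rho<1$, since otherwise the claim is trivial. Steps 2 and 3 take at most $132k^2\lambda^2/\rho^2\le B/3$ rounds. By Hoeffding's inequality, all intervals contain their means with probability at least $1-1/T$. Call this event $E$.

On $E$, in each round after $B/3$, the distribution $\pi^t$ is a mixture, over the private thresholds, of uniform distributions on sets of the form $\{j:\mu_j>\theta\}$. Such a mixture has no violation. Hence $U\le B/3+1\le B$.

Next we bound the chance that an attempt fails on $E$. With probability at least $1/2$, the threshold $\theta$ is at distance at least $\rho/(4k)$ from every mean. Call this event $G$. Then
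$$\mathbb E\Big[\mathbb I[G]\sum_j(\mu_j-\theta)^{-2}\Big]\le \frac{2k}{\rho}\int_{\rho/(4k)}^\infty z^{-2}\,dz=\frac{8k^2}{\rho^2}.$$
So the sum is at most $32k^2/\rho^2$ with probability at least $1/4$. The attempt pulls arm $j$ at most $1+2\lambda/(\mu_j-\theta)^2$ times, and therefore succeeds in that case. All attempts fail with probability at most $1/T$.

On $E$ we have $\mu_*\le\bar\mu\le\mu_*+\rho$, so $\mu_*-2\rho\le\theta\le\mu_*$. After a success, the set in Step 4 contains a best arm, and all its arms are within $2\rho$ of $\mu_*$. An arm pulled in Step 2 or 3 after $n\ge1$ earlier pulls is within $2\rho+\sqrt{2\lambda/n}$ of $\mu_*$. Summing, and using $B\le T$,
$$R\le2\rho T+k+2\sqrt{2\lambda kT}+2=O(\rho T).\qquad\square$$

Running FairBandits when $B\le T/k$, and ProbeAndCut otherwise, gives regret $\tilde O(kT/\sqrt{B+T/k})$.

## 4 Almost Fair Classic Stochastic Bandits: A Lower Bound

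This combination is optimal up to logarithms. Moreover, the gain from probing disappears when violations are counted by pairs.

**Theorem 2.** *Let $0<B\le T/64$.*

*(a) An algorithm that guarantees $U\le B$ has worst-case regret $\Omega\big(\min\{T,\ kT/\sqrt{(B+T/k)\ln k}\}\big)$.*

*(b) An algorithm that guarantees $V\le B$ has worst-case regret $\Omega\big(\min\{T,\ \sqrt{k^3T/\ln k}\}\big)$.*

We place a chain of possible ties below a large group of optimal arms. The chain makes any nonuniform play likely to be unfair. The large group makes it expensive to concentrate on any part of the chain.

**Definition 2 (Classic prior).** Let $m=\lfloor k/2\rfloor$ and $\gamma\le1/k$, and let $\xi_1,\dots,\xi_m$ be independent uniform bits. Each *chain arm* $i\le m$ has mean $3/4-(i-\xi_i)\gamma$. The remaining *top arms* have mean $3/4$. Rewards are Bernoulli.

Call a round a *probe* if some chain arm has probability above $4/k$. The next lemma is proved in Appendix A.

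**Lemma 1.** *Suppose the expected number of probes is at most $Y$. Let $n=\lceil 8Y+7T/k+\ln (8k)\rceil$ and $\gamma=\min\{1/k,\ (128\,n\ln(8k))^{-1/2}\}$. With probability at least $1/2$, we have $\mathbb P[\xi_i=1\mid h^t]\in[1/4,3/4]$ for all $i$ and $t$.*

*Proof of Theorem 2.* In a probe, fewer than $k/4$ arms are at least as likely as the favored chain arm. So more than $k/4$ top arms are less likely, and each gives a violation. We may therefore take $Y=B$ in (a) and $Y=4B/k\le T/k$ in (b). Choose $\gamma$ as in Lemma 1.

Fix a history whose posteriors all lie in $[1/4,3/4]$. Under the posterior the bits are independent. The top arms tie with each other, arm 1 ties with them with probability at least $1/4$, and arms $i$ and $i+1$ of the chain tie with probability at least $1/16$. These pairs connect all the arms, so a nonuniform $\pi^t$ is unfair with probability at least $1/16$.

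A uniform $\pi^t$ has expected regret at least $\frac\gamma k\sum_{i\le m}(i-\frac34)\ge\frac{\gamma m^2}{4k}\ge\frac{k\gamma}{36}$. Summing over rounds,
$$16\,U+\frac{36R}{k\gamma}\ge\frac T2 .$$
Since $U\le T/64$, we get $R\ge k\gamma T/144$. Finally, $k\gamma=\Omega\big(\min\{1,\ k/\sqrt{(Y+T/k)\ln k}\}\big)$. $\square$

## 5 Almost Fair Contextual Bandits: An Algorithm

For a general class we can predict values with small total squared error, but we cannot tell which predictions are wrong. Inverse gap weighting turns such predictions into low regret. However, it gives different probabilities to arms with different predictions, so an arbitrarily small error can cause a violation.

We round its probabilities to powers of two, and place the rounding boundaries where predictions are sparse. A violation then requires an error large enough to reach a boundary.

**Definition 3 (Rounded weighting).** Fix $\rho\in(0,1]$, predictions $\hat y\in[0,1]^k$ and a shift $u\in[0,1)$. Let
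$$D_j=\rho+\max_i\hat y_i-\hat y_j,\qquad z_j=\log_2(D_j/\rho),\qquad b_j=\lfloor z_j+u\rfloor .$$
The distribution $\pi^u$ gives probability $2^{-b_j}/k$ to each arm with $b_j\ge1$. It divides the remainder equally among the arms with $b_j=0$. The *charge* of arm $i$ at value $y_i$ is
$$a_i(u,y_i)=\big|\{j:\ b_j\ne b_i,\ |D_j-D_i|\le2|y_i-\hat y_i|\}\big| .$$

Write $e_j=y_j-\hat y_j$ and $q_j=\rho/(2kD_j)$. Lemma 2 bounds regret and violations in terms of errors and charges. Lemma 3 then bounds the charges by squared errors.

**Lemma 2.** *For all $u$ and $y$ we have $\pi^u_j\ge q_j$ for every $j$, and*
$$\max_jy_j-\sum_j\pi_j^uy_j\le8\rho+\frac k\rho\sum_jq_je_j^2,\qquad v(\pi^u,y)\le\sum_ia_i(u,y_i).$$

*Proof.* An arm with the highest prediction has $b_j=0$. Every arm with $b_j=0$ has probability at least $1/k$ and $D_j<2\rho$. Since $|b_j-z_j|<1$, we get $\pi^u_j\ge q_j$ for all $j$, and $\pi^u_jD_j\le2\rho/k$ when $b_j\ge1$. Hence $\sum_j\pi^u_jD_j\le4\rho$.

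If $i$ is a best arm, then by the AM–GM inequality,
$$y_i-y_j=(e_i-D_i)+(D_j-e_j)\le\frac{e_i^2}{4D_i}+2D_j+\frac{e_j^2}{4D_j}.$$
Averaging over $j\sim\pi^u$ bounds the regret by $8\rho+\sum_je_j^2/(2D_j)$, as claimed.

If $(i,j)$ is a violation, then $b_i>b_j$ and $0<D_i-D_j=y_j-y_i+e_i-e_j\le|e_i|+|e_j|$. The pair is therefore counted in the charge of whichever arm has the larger absolute error. $\square$

Let $\|\cdot\|$ denote distance to the nearest integer, and let $n_u(r)=|\{j:\|z_j+u\|\le r\}|$. Call $u$ *sparse* if $n_u(r)\le12kr$ for all $r>0$. This depends only on $\hat y$ and $\rho$. Put $K=1536k^2/\rho^2$.

**Lemma 3.** *The sparse shifts have measure at least $1/2$. For all $i$ and $y_i$:*

*(a) if $u$ is uniform on the sparse shifts, then $\mathbb E\,a_i(u,y_i)\le Kq_ie_i^2$;*

*(b) for every sparse $u$, we have $a_i(u,y_i)\le3kKq_ie_i^2$.*

*Proof.* Place unit masses at the points $-z_j$ of the circle $\mathbb R/\mathbb Z$. A shift that is not sparse is the center of an arc whose mass exceeds $6k$ times its length. By the Hardy–Littlewood maximal inequality, with Vitali's constant 3, such shifts have measure at most $3k/(6k)=1/2$.

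Let $\epsilon=|e_i|/D_i$. If $\epsilon=0$ the charge is zero, so assume $\epsilon>0$. We claim that if $j$ is counted in $a_i$, then both $\|z_i+u\|$ and $\|z_j+u\|$ are at most $4\epsilon$. This is trivial for $\epsilon>1/4$. Otherwise $|D_j/D_i-1|\le2\epsilon$ gives $|z_j-z_i|\le4\epsilon$, and $b_j\ne b_i$ puts an integer between $z_i+u$ and $z_j+u$. Thus
$$a_i(u,y_i)\le\mathbb I\big[\|z_i+u\|\le4\epsilon\big]\cdot n_u(4\epsilon).$$
For a uniform sparse shift, the expectation of the right side is at most $16\epsilon\cdot48k\epsilon=768k\epsilon^2$. For any sparse shift, the right side is at most $n_u(4\epsilon)^2\le2304k^2\epsilon^2$. Both parts now follow from $\epsilon^2\le e_i^2/(\rho D_i)=2kq_ie_i^2/\rho^2$. $\square$

We cannot simply draw $u$ at random, because Definition 1 would then apply to the average of the distributions $\pi^u$. Instead we choose $u$ deterministically, and increase the weight of each function under which that choice would have incurred a charge.

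> **RoundedWeights$(\rho)$.** Set $W_j(f)=1$ for all $j\in[k]$ and $f\in C$. In each round, with $\mathbb E_j$ denoting the average over $f$ with weights proportional to $W_j$:
> 1. Predict $\hat y_j=\mathbb E_j\,f(x_j)$.
> 2. Choose $u$ to minimize $\sum_j\mathbb E_j\,a_j(u,f(x_j))$, breaking ties by a fixed rule.
> 3. Pull $i_t\sim\pi^u$ and observe the reward $r$.
> 4. Multiply every $W_j(f)$ by $\exp\big((\alpha_j(f)-\beta_j(f))/16\big)$, where
> $$\alpha_j(f)=\frac{a_j(u,f(x_j))}{4K},\qquad\beta_j(f)=\mathbb I[i_t=j]\big((f(x_j)-r)^2-(\hat y_j-r)^2\big).$$

**Theorem 3.** *Let $|C|=N\ge2$, $B>0$ and $\bar B=\min\{B,kT\}$. There is an algorithm that guarantees $V\le B$ and has regret $O\big(\min\{T,\ T\sqrt{k^3\ln N/\bar B}\}\big)$.*

*Proof.* Set $\rho^2=10^5k^3\ln N/\bar B$. If $\rho>1$, play uniformly. Otherwise run RoundedWeights$(\rho)$.

Fix a round, and let $\sigma_j^2=\mathbb E_j(f(x_j)-\hat y_j)^2$ and $I_j=\mathbb I[i_t=j]$. Then $\mathbb E_j\beta_j=I_j\sigma_j^2$, $\ \mathbb E_j\beta_j^2\le4I_j\sigma_j^2$, and $0\le\alpha_j\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
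$$16\ln\mathbb E_j\,e^{(\alpha_j-\beta_j)/16}\le\mathbb E_j\alpha_j-I_j\sigma_j^2+\frac{2\mathbb E_j\alpha_j+8I_j\sigma_j^2}{16}\le2\mathbb E_j\alpha_j-\frac{I_j\sigma_j^2}2 .$$
The chosen shift does at least as well as a random sparse one. So Lemmas 3(a) and 2 give
$$\sum_j2\mathbb E_j\alpha_j\le\frac12\sum_jq_j\sigma_j^2\le\frac12\sum_j\pi^u_j\sigma_j^2.$$
Hence the potential $\sum_j\ln\sum_fW_j(f)$, which starts at $k\ln N$, does not increase in expectation. In particular, $\mathbb E\sum_j\ln W_j(f_j)\le k\ln N$ after round $T$.

For the true function $f_j$, the conditional mean of $\beta_j(f_j)$ is $-\pi^t_j(e^t_j)^2$. With Lemma 2, this yields
$$\frac V{4K}+\mathbb E\sum_{t,j}\pi^t_j(e^t_j)^2\le16k\ln N .$$
Thus $V\le64Kk\ln N\le\bar B$. By Lemma 2 again, $R\le8\rho T+16k^2\ln N/\rho\le9\rho T$, where the last step uses $\bar B\le kT$. $\square$

## 6 Almost Fair Contextual Bandits: A Lower Bound

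We now show that Theorem 3 cannot be improved. Let $C_N$ be the class of the $N$ coordinate functions on $[0,1]^N$. A context lists $N$ scores for an applicant, and each population has one correct score.

**Theorem 4.** *There are absolute constants $c,N_0>0$ such that the following holds for $C_N$. Let $B>0$, $\bar B=\min\{B,kT\}$ and $N\ge N_0(k^3T/\bar B)^2$.*

*(a) An algorithm that guarantees $V\le B$ has worst-case regret at least*
$$c\min\Big\{T,\ T\sqrt{k^3\ln N/\bar B}\Big\}.$$

*(b) If $B\le cT$, an algorithm that guarantees $U\le B$ has worst-case regret at least*
$$c\min\Big\{T,\ T\sqrt{k^3\ln N/(B\ln k)}\Big\}.$$

*Both bounds hold with Bernoulli rewards and contexts that are i.i.d. across arms and rounds.*

**Remark 1.** Some lower bound on $N$ is necessary. A fixed finite class is KWIK learnable [Li et al., 2011], so it admits sublinear regret with $B=1$ as $T\to\infty$. For a fixed violation rate $B/T$, our condition does not involve $T$.

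The proof has three steps.

1. Applicants arrive at visible levels, and each is secretly raised by one level with a small probability $p$. A raised applicant ties with those on the next level.
2. If levels are $w$ apart, a pull yields only about $pw^2$ nats about the correct score. The learner could do better by pulling applicants that are likely to be raised. Lemma 4 shows that, for most arms, it never learns to recognize them.
3. Every level therefore contains many arms that may or may not be raised (Lemma 5). The learner must either play the low levels often or risk breaking ties (Lemmas 6 and 7).

**Definition 4 (Contextual prior).** Fix an integer $L\ge1$ and $p\in(0,1/2]$, and set
$$w=\min\Big\{\frac1{2L},\ \sqrt{\frac{c_1k\ln N}{pT}}\Big\},$$
where $c_1$ is a small absolute constant. The function $f_j$ is the coordinate $n_j$, where $n_j$ is uniform on $[N]$. In round $t$, arm $j$ receives a uniform *level* $\ell^t_j\in[L]$ and bits $\xi^t_j(n)\sim\mathrm{Ber}(p)$ for $n\in[N]$. All these draws are independent. The context is
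$$x^t_j(n)=m^t_j+w\,\xi^t_j(n),\qquad\text{where } m^t_j=\tfrac14+(\ell^t_j-1)w .$$
Arm $j$ is *raised* in round $t$ if $\xi^t_j(n_j)=1$. Rewards are Bernoulli.

All values lie in $[1/4,3/4]$. Throughout this section we assume
$$N\ge N_0(k/p)^2,\tag{1}$$
with $N_0$ sufficiently large. We verify this for each choice of $p$ below.

Let $\mathcal F^t$ be generated by the levels, bits, pulls and rewards before round $t$. Given $\mathcal F^t$, the indices $n_j$ are independent. The posterior of $n_j$ is $\omega^t_j(n)=\Lambda^t_j(n)/(N\bar\Lambda^t_j)$, where
$$\Lambda_j^t(n)=\prod_{t'<t:\ i_{t'}=j}\frac{\mathrm{Ber}(x^{t'}_j(n))(r^{t'})}{\mathrm{Ber}(m^{t'}_j)(r^{t'})},\qquad\bar\Lambda^t_j=\frac1N\sum_n\Lambda^t_j(n).$$

**Definition 5 (Exposure).** Index $n$ is *light* for arm $j$ in round $t$ if $\omega^{t'}_j(n)\le N^{-1/2}$ for all $t'\le t$. Arm $j$ is *exposed* in round $t$ if $n_j$ is not light.

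Given $\mathcal F^t$ and the levels and bits of round $t$, the arms are raised independently, with probabilities
$$P^t_j=\sum_n\omega^t_j(n)\,\xi^t_j(n).$$
Let $Q^t_j$ be the same sum restricted to light indices, and let $\kappa^t_j$ be the posterior mass of the light indices. Given $\mathcal F^t$ alone, $P^t_j$ has mean $p$, while $Q^t_j$ has mean $\kappa^t_jp$ and variance at most $pN^{-1/2}$. By (1),
$$\mathbb E\max_jQ^t_j\le p+\sqrt{kpN^{-1/2}}\le1.1\,p.\tag{2}$$

**Lemma 4.** *In every round, the expected number of exposed arms, which equals $\mathbb E\sum_j(1-\kappa^t_j)$, is at most $k/100$.*

*Proof.* Exposure is permanent, so it suffices to consider round $T$. Let $\tau_j$ be the first round in which $j$ is exposed, or $T$ if there is none. Put
$$\Gamma^t_j=\ln\big(N\omega^t_j(n_j)\big)=\ln\Lambda^t_j(n_j)-\ln\bar\Lambda^t_j.$$

Suppose $j$ is pulled, and let $\nu$ be the posterior predictive law of its reward. Then $1/\bar\Lambda_j$ is multiplied by $\mathrm{Ber}(m_j)(r)/\nu(r)$, and $e^{-\Gamma_j}$ is multiplied by $\nu(r)/\mathrm{Ber}(y_j)(r)$. So the first process is a martingale for $(\mathcal F^t)$. The second is a martingale once $n_1,\dots,n_k$ are added to the filtration.

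Both martingales are positive and start at 1. By Ville's inequality, such a martingale $Z$ satisfies $\mathbb P[\max_t\ln Z^t\ge a]\le e^{-a}$, and hence $\mathbb E\max_t\ln Z^t\le1$. Since $\Gamma_j^{\tau_j}>\frac12\ln N$ when $j$ is exposed,
$$\tfrac12\ln N\cdot\mathbb P[j\text{ exposed}]-1\ \le\ \mathbb E\,\Gamma_j^{\tau_j}\ \le\ \mathbb E\ln\Lambda_j^{\tau_j}(n_j)+1 .$$

A pull of $j$ changes $\ln\Lambda_j(n_j)$ only if $j$ is raised, and then the change has conditional mean at most $6w^2$. Before round $\tau_j$, the index $n_j$ is light. Also, $i_t$ is independent of the indices given the observations. Therefore, by (2),
$$\sum_j\mathbb E\ln\Lambda_j^{\tau_j}(n_j)\le6w^2\sum_t\mathbb P[i_t\text{ is raised and not exposed}]=6w^2\sum_t\mathbb E\,Q^t_{i_t}\le7pw^2T .$$
Since $pw^2T\le c_1k\ln N$, the expected number of exposed arms is at most $(14c_1+4/\ln N)k$. This is at most $k/100$ for small $c_1$ and large $N_0$. $\square$

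Call arm $j$ *uncertain* in round $t$ if $p/4\le P^t_j\le1/2$. Call the round *crowded* if every level contains at least $s=k/(4L)$ uncertain arms. The next lemma follows from Lemma 4 by concentration, and is proved in Appendix B.

**Lemma 5.** *Let $p\le1/100$, and let $L=2$ or $3\le L\le k/(6\ln(2k))$. Then each round is crowded with probability at least $1/4$.*

In the next two lemmas we condition on $\mathcal F^t$ and on the levels and bits of round $t$. This fixes $\pi^t$. Let $\bar r$, $\bar v$ and $\bar u$ be the round's conditional expected regret, expected number of violations, and probability of being unfair.

**Lemma 6.** *Let $L=2$ and $kp\le1$. In a crowded round with $\sum_jP_j\le1/2$, either $\bar r\ge w/34$ or $\bar v\ge k^2p/2048$.*

*Proof.* With probability at least $1/2$, no arm is raised. Each uncertain arm $j$ is the only raised arm with probability at least $P_j/2\ge p/8$. Each level has at least $k/8$ uncertain arms. Let $\theta$ be the largest probability of an arm on the upper level, and let $A$ be the set of upper arms that attain it.

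Suppose $|A|<k/16$. Then at least $k/16$ upper arms lie outside $A$, and each gives a violation when no arm is raised. So $\bar v\ge k/32\ge k^2p/32$.

Suppose next that $|A|\ge k/16$ and that at least $k/16$ uncertain lower arms have probability below $\theta$. When one of them is the only raised arm, it gives $|A|$ violations. So $\bar v\ge(k/16)^2\,p/8$.

In the remaining case, at least $k/16$ lower arms have probability at least $\theta$. The upper level has mass at most $k\theta$, so the lower level has mass at least $1/17$. The event that no arm is raised then gives $\bar r\ge w/34$. $\square$

**Lemma 7.** *Let $L\ge2$ and $sp\le1$. In a crowded round, either $\bar r\ge Lw/32$ or $\bar u\ge sp/16$.*

*Proof.* Two uncertain arms on the same level tie with probability at least $1/4$. So we may assume that all uncertain arms on level $\ell$ have the same probability $\theta_\ell$. On any given level, some uncertain arm is raised with probability at least $1-e^{-sp/4}\ge sp/8$.

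Suppose $\theta_\ell<\theta_{\ell+1}$ for some $\ell$. A violation occurs when some uncertain arm on level $\ell$ is raised and a fixed uncertain arm on level $\ell+1$ is not. So $\bar u\ge sp/16$.

Suppose some arm has probability above $\theta_L$. A raised arm on level $L$ has the largest possible value, so $\bar u\ge sp/8$.

Otherwise $\theta_1\ge\dots\ge\theta_L\ge1/k$. With probability at least $1/2$, an uncertain arm on level $\ell$ is not raised, and it is then at least $(L-\ell)w$ below the best arm. Hence
$$\bar r\ge\frac s{2k}\sum_{\ell=1}^L(L-\ell)w=\frac{(L-1)w}{16}\ge\frac{Lw}{32}.\qquad\square$$

*Proof of Theorem 4.* For (a), first suppose $B\le2^{-21}kT$. Take $L=2$ and $p=2^{15}B/(k^2T)$. Then $kp\le1/64$, and (1) holds because $k/p\le k^3T/B$.

By Markov's inequality, $\sum_jP^t_j>1/2$ has probability at most $2kp\le1/8$. So by Lemma 5, each round satisfies the hypothesis of Lemma 6 with probability at least $1/8$. Summing over rounds,
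$$\frac{34R}w+\frac{2048V}{k^2p}\ge\frac T8 .$$
The second term is at most $T/16$, so $R\ge wT/544$. The definition of $w$ gives the claim.

Now suppose $B>2^{-21}kT$, so that $\bar B=\Theta(kT)$. Here the bound holds with no fairness constraint, in line with Agarwal et al. [2012]. Take $L=1$ and $p=1/k$. Then (1) holds because $k/p=k^2\le k^3T/\bar B$. Some arm is raised with probability $1-(1-1/k)^k$. By (2) and Lemma 4, the pulled arm is raised with probability at most
$$\mathbb E\max_jQ^t_j+\mathbb E\sum_j(P^t_j-Q^t_j)\le\frac{1.1}k+\frac1{100}.$$
The difference between these probabilities exceeds $1/6$ for every $k\ge2$. Hence $R\ge wT/6$, with $w=\min\{1/2,\ k\sqrt{c_1\ln N/T}\}$, as required.

For (b), take $L=\max\{2,\lfloor k/(6\ln(2k))\rfloor\}$ and $p=128B/(sT)$. Since $s\ge1/4$, we have $p\le1/100$ and $sp\le1$ when $c$ is small. Again $k/p\le k^3T/B$, so (1) holds. Lemmas 5 and 7 give
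$$\frac{32R}{Lw}+\frac{16U}{sp}\ge\frac T4,$$
and so $R\ge LwT/256$. Finally,
$$Lw=\min\Big\{\frac12,\ \sqrt{\frac{c_1Lk^2\ln N}{512B}}\Big\},$$
and $L=\Omega(k/\ln k)$. $\square$

We do not know the exact size of the gap between the two budgets. Theorems 3 and 4 show that for $B\le cT$ it is a factor $O(\sqrt{\ln k})$.

## 7 Bandit Learnability Implies Almost Fair Learnability

Theorem 3 has a counterpart for classes of any size. We use the same technical assumption as Joseph et al. [2016a, Theorem 6], namely that some function in the class takes all values on a fine grid.

**Theorem 5.** *Suppose a two-armed algorithm $\mathcal A$ for $C$ has regret at most $R_0$ over $T$ rounds against adaptive adversaries. Suppose also that, for some $n\ge\sqrt T$, there are $g\in C$ and contexts $x(1),\dots,x(n)$ with $g(x(\ell))=\ell/n$. Then for all $k\ge2$ and $0<B\le kT$, there is a $k$-armed algorithm that guarantees $V\le B$ and has regret $O\big(k^2T\sqrt{(R_0+1)/B}\big)$.*

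For fixed $k$, if $R_0=o(T)$, then the choice $B=T^{2/3}(R_0+1)^{1/3}$ makes both regret and violations $o(T)$.

The reduction passes through regression. An *estimator with error $M$* receives up to $T$ adaptively chosen examples $x$. For each, it makes a deterministic prediction $\hat y\in[0,1]$ and then sees a label in $[0,1]$ with conditional mean $f(x)$. For every $f\in C$ it must satisfy $\mathbb E\sum(\hat y-f(x))^2\le M$.

**Lemma 8.** *Given an estimator with error $M$ and any $\rho\in(0,1]$, there is an algorithm with $V\le4608k^4M/\rho^2$ and $R\le8\rho T+k^2M/\rho$.*

*Proof.* Run one estimator for each arm, and update it only when that arm is pulled. Play $\pi^u$ for a sparse shift chosen by a fixed rule. Then
$$\mathbb E\sum_{t,j}q^t_j(e^t_j)^2\le\mathbb E\sum_{t,j}\mathbb I[i_t=j](e^t_j)^2\le kM.$$
Now apply Lemmas 2 and 3(b). $\square$

**Lemma 9.** *Under the hypotheses of Theorem 5, there is an estimator with error $M=16R_0+8$.*

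We prove Lemma 9 in Appendix B.

*Proof of Theorem 5.* Set $\rho^2=4608k^4M/B$. If $\rho>1$, play uniformly. Otherwise Lemma 8 gives $V\le B$ and $R\le9\rho T$. $\square$

### 7.1 The Exponential Separation for Conjunctions

Let $C$ be the class of monotone conjunctions on $\{0,1\}^d$. Joseph et al. [2016a] prove that fair algorithms suffer regret $\Omega(2^d)$ on this class. In supervised learning, an allowance of $d$ mistakes removes the need to abstain, so one might expect $O(d)$ unfair rounds to remove the exponential regret. They do not, because a learner never observes the applicant it wrongly passes over.

**Theorem 6.** *Consider conjunctions with two arms, so that $U=V$, and let $B>0$. An algorithm that guarantees $U\le B$ has worst-case regret at least*
$$\frac12\min\Big\{2^d-1,\ \Big\lfloor \frac T{\lceil2B+4\rceil}\Big\rfloor\Big\}.$$
*Some algorithm guarantees $U\le B$ and has regret at most $2dT/B+2d$.*

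*Proof.* Arm 2 always receives the all-ones context, so it has value 1. List the other points as $x^{(1)},x^{(2)},\dots$ in order of nondecreasing Hamming weight. Arm 1 receives $x^{(i)}$ throughout the $i$th block of $n=\lceil2B+4\rceil$ rounds. Let $g_0$ be the conjunction of all variables, and let $g_i$ be the conjunction of the variables that equal 1 in $x^{(i)}$. Both vanish on the blocks before block $i$, while $g_0(x^{(i)})=0$ and $g_i(x^{(i)})=1$.

Let $E_i$ be the event that arm 1 is never pulled in block $i$. It has the same probability under $f_1=g_0$ and $f_1=g_i$. Under $g_i$, each fair round of the block pulls arm 1 with probability $1/2$. So the expected number of fair rounds in the block, up to and including its first such pull, is at most 2. Hence $n\,\mathbb P[E_i]\le B+2$, which gives $\mathbb P[E_i]\le1/2$. Under $g_0$, each complete block therefore contributes regret at least $1/2$.

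For the upper bound, we add exploration to the ConjunctionBandit algorithm of Joseph et al. Each arm keeps a set of candidate variables, initially $[d]$. After a reward of 1, it deletes those that equal 0 in its context. An arm is *certified* if all its candidates equal 1, in which case its value is 1. If exactly one arm is certified, pull the other with probability $\eta=\min\{1/2,\,2d/B\}$. Otherwise play uniformly.

At most $2d$ rounds contain a deletion. If $\eta=1/2$, no round is unfair. Otherwise, an unfair round has an uncertified arm of value 1, and causes a deletion with probability $\eta$. So $U\le2d/\eta=B$.

Rounds with a certified arm contribute regret at most $\eta T$. In any other round, the expected regret is at most the probability of a deletion, so these rounds contribute at most $2d$. $\square$

## A Missing Proofs for the Classic Stochastic Bandits Lower Bound

*Proof of Lemma 1.* By Markov's inequality, there are more than $8Y$ probes with probability at most $1/8$. Let $X_i$ count the pulls of chain arm $i$ outside probes. Each round contributes to $X_i$ with conditional probability at most $4/k$, so $\mathbb E\,e^{X_i}\le e^{7T/k}$. Thus $X_i>7T/k+\ln(8k)$ with probability at most $1/(8k)$. Altogether, with probability at least $3/4$, no chain arm is pulled more than $n$ times.

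Now consider the log-likelihood ratio between the two values of $\xi_i$ along the reward sequence of arm $i$. Given $\xi_i$, its increments are i.i.d., lie in $[-4\gamma,4\gamma]$, and have mean at most $6\gamma^2$ in absolute value. The total drift over $n$ steps is therefore below $1/2$. By Hoeffding's maximal inequality, the log-likelihood ratio leaves $[-1,1]$ within $n$ steps with probability at most
$$2\exp\Big(-\frac1{128n\gamma^2}\Big)\le\frac1{4k}.$$
By a union bound, with probability at least $1/2$, all posterior odds stay in $[1/e,e]\subset[1/3,3]$ in all rounds. $\square$

## B Missing Proofs for the Contextual Bandit Setting

*Proof of Lemma 5.* By Lemma 4, the expected number of arms with $\kappa^t_j<1/2$ is at most $k/50$. When $\kappa^t_j\ge1/2$, Chebyshev's inequality and (1) show that $Q^t_j<p/4$ has probability at most $16/(p\sqrt N)\le1/50$. By Markov's inequality, $P^t_j>1/2$ has probability at most $2p\le1/50$.

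Since $P^t_j\ge Q^t_j$, the expected number of arms that are not uncertain is at most $3k/50<k/8$. So with probability at least $1/2$, the number $F$ of uncertain arms exceeds $3k/4$. In particular $F\ge2$.

The levels in round $t$ are independent of the set of uncertain arms. It remains to show that, given $F>3k/4$, the round is crowded with probability at least $1/2$.

If $L=2$, then $s\le F/6$. For $F\le6$, it suffices that both levels receive an uncertain arm, which has probability $1-2^{1-F}\ge1/2$. For $F>6$, Chebyshev's inequality bounds the failure probability by $9/(4F)<1/2$.

If $L\ge3$, each level receives at least $3s$ uncertain arms in expectation. By a Chernoff bound, it receives fewer than $s$ with probability at most $e^{-k/(6L)}\le1/(2k)$. A union bound over the levels finishes the proof. $\square$

*Proof of Lemma 9.* We first build a randomized estimator. It simulates $\mathcal A$ with the target $f$ on arm 1 and $g$ on arm 2. Given an example $x$, let $\pi(\ell)$ be the probability that $\mathcal A$, with its current history, pulls arm 1 on the contexts $(x,x(\ell))$. Predict $\hat y=\frac1n\sum_\ell\pi(\ell)$. Then draw $\ell$ uniformly and advance $\mathcal A$ by one round on $(x,x(\ell))$. Its reward is the label if it pulls arm 1, and $\ell/n$ otherwise.

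Let $y=f(x)$. Put $d_\ell=1-\pi(\ell)$ if $\ell/n\le y$, and $d_\ell=\pi(\ell)$ otherwise. The expected regret of the simulated round is $\bar r=\frac1n\sum_\ell|y-\ell/n|\,d_\ell$. For every $\theta>0$, at most $2\theta n+1$ grid points lie within $\theta$ of $y$. Hence
$$|\hat y-y|\le\frac1n+\frac1n\sum_\ell d_\ell\le\frac2n+2\theta+\frac{\bar r}\theta .$$
Optimizing over $\theta$ and squaring gives $(\hat y-y)^2\le8/n^2+16\bar r$. The total expected squared error is therefore at most $8+16R_0$.

Finally, replace each prediction by its average over the coins of the simulation, holding the examples and labels fixed. This estimator is deterministic. Examples and labels generated against it do not depend on those coins, so they define a valid adaptive adversary for the simulation. By Jensen's inequality, averaging does not increase the expected squared error. $\square$
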